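# The Growth Rates of Elementary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laird and Saul classify their elementary streams by *delay*. We ask at which exponential rates a stream of delay $k$ can grow. The set of possible rates is the same for pairs, strings, lists, and the naturals under addition, and we determine its shape for every $k\ge2$. Its limit points are an increasing sequence that starts at $4^{1/(k-1)}$ and converges to a threshold $\theta_k$, followed by every real number from $\theta_k$ on. For $k\le 6$ the threshold is $\rho^{5/(k-1)}$, where $\rho^3=\rho+1$. For $k\ge6$ it is the root greater than one of $x^k=(x+1)^2$.

We also prove that over the naturals under addition, every elementary stream is eventually an interleaving of streams of delay at most two. Consequently every Perron number has a power that is a growth rate at delay two. The corresponding interleaving statement for pairs is false.

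## 1 Introduction

In the sequence

a, ab, aba, abaab, abaababa, ...

each string is the concatenation of the two before it. In the language of Laird and Saul [5] this rule has delay 3. The lengths grow like powers of the golden ratio, $1.618\ldots$. How much does that one number reveal about the delay? A few variations suggest that it reveals a good deal.

1. No rule of delay 2 grows at this rate, however many equations it has. Below 3, the only rates available at delay 2 are $1$, $2$ and $2.618\ldots$.

2. Larger rates say much less. Every number above $4.08$ can be approximated as closely as we like at delay 2.

3. If we keep every second string (ab, abaab, ...), the delay drops to 2. The new stream is $X=Y\odot Z$, with $Y=\langle a\mid X\odot Y\rangle$ and $Z=\langle b\mid X\rangle$.

The rate matters for extrapolation because both the running time and the confidence measure in [5] are expressed in the total size of the examples. In this paper we study the set $\Lambda_k$ of rates available at delay at most $k$. Theorem 10 finds its first limit point and the exact point $\theta_k$ at which it becomes dense:

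| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| first limit point | 4 | 2 | 1.5874 | 1.4142 | 1.3195 | 1.2599 |
| $\theta_k$ | 4.0796 | 2.0198 | 1.5979 | 1.4212 | 1.3247 | 1.2628 |

Theorem 15 shows that the drop in the third observation occurs for every additive stream of naturals, provided we sample it at a suitable interval.

## 2 Related Work

Elementary streams were introduced in [5] and studied further by Laird, Saul and Dunning [6]. We know of no earlier study of their growth rates at a given delay.

With no bound on the delay, the additive streams of naturals are the classical $\mathbb N$-rational sequences, which were characterized by Berstel and Soittola [1, 9]. Soittola's proof yields rational expressions of star height at most two, with no bound on the exponents. Section 6 makes the opposite trade: stars may nest, but each carries only the first power of the variable. A *Perron number* is a real algebraic integer, at least 1, that exceeds its other conjugates in modulus. Lind [7] proved that each is the spectral radius of a primitive nonnegative integer matrix. His theorem does not bound the delay.

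The closest precedent for Theorem 10 comes from graph theory. Hoffman [2] found the limit points of spectral radii of graphs below $\sqrt{2+\sqrt5}$, and Shearer [8] showed, using trees, that every larger number is a limit point. Squared spectral radii of trees belong to $\Lambda_2$, so Shearer's theorem already gives density of $\Lambda_k$ above $(2+\sqrt5)^{1/(k-1)}$. The true threshold is lower for every $k$. The greedy method of Section 4 is adapted from Shearer's, and our treatment of long chains follows the idea of subdividing paths, due to Hoffman and Smith [3].

Jiang and Polyanskii [4] proved that, for $\lambda>2$, the number $-\lambda$ is a limit point of smallest eigenvalues of graphs exactly when $\lambda\ge\rho^{1/2}+\rho^{-1/2}$. Their constant equals our $\theta_3$. We know of no reduction between the two problems.

## 3 Types, Streams, and Stars

In this section we translate stream descriptions into power series.

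### 3.1 Types

We treat four types: pairs, strings, lists under **cons** and **apnd**, and the naturals under addition. Multiplication of naturals is excluded throughout.

The size $|x|$ of a pair or string is its number of atoms. The size of a list is its number of atoms and lists, counting itself, and $|n|=n+1$ for a natural (see [5, Section 6.2]). Let the *weight* be $w(x)=|x|-1$. For each constructor $f$ there is an integer $c_f\ge0$ such that
$$w(f(x_1,\dots,x_n))=c_f+w(x_1)+\dots+w(x_n).$$
Each type also has a constant $c$ of positive weight and a binary constructor $\oplus$ that is defined on everything built from $c$ by $\oplus$. These are the only properties we need until Section 6.

### 3.2 Streams

An *elementary description* is a finite rooted tree of stream names. Each name $V$ has an equation of one of three forms:

- (initial value) $V=\langle v\mid T\rangle$, meaning the value $v$ followed by the stream of the child $T$;
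- (functional) $V=f(T_1,\dots,T_n)$, with $n\ge0$, applied termwise to the children;
- (equality) $V=U$, where $U$ is an ancestor of the leaf $V$.

In the last case the path from $U$ to $V$ must contain an initial-value equation. The *delay* of a description is one more than the largest number of initial-value equations on a path from the root. The delay of a stream is the least delay of its descriptions.

**Definition 1** The *growth rate* of $X=\langle x_1,x_2,\dots\rangle$ is $\limsup|x_n|^{1/n}$. The set of growth rates of streams of delay at most $k$ is denoted by $\Lambda_k$.

For a series $F=\sum f_nz^n$ with nonnegative coefficients, put $\gamma(F)=\max(1,\limsup f_n^{1/n})$. The *series* of $X$ is $X(z)=\sum w(x_n)z^{n-1}$, so the growth rate of $X$ is $\gamma(X(z))$.

### 3.3 Stars

Fix $k\ge2$, let $K=k-1$, and write $G^*=1/(1-G)$.

**Definition 2** A *$K$-star*, or simply a *star*, is a finite expression
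$$S=(z^{j_1}F_1+\dots+z^{j_s}F_s)^*,\qquad s\ge1,\quad 1\le j_i\le K,$$
where each $F_i$ is a product of zero or more $K$-stars. These factors are the *children* of $S$. The *substars* of $S$ are $S$ and its descendants. A childless star has *height* 1, and any other star is one higher than its highest child.

A star denotes a rational series with nonnegative integer coefficients and constant term 1. For a sum or product of stars, $\gamma$ is the largest of the individual values. Every substar $T$ of $S$ satisfies $\gamma(T)\le\gamma(S)$.

**Lemma 3** [TRANSLATION]

1. The series of a description of delay at most $k$ is a finite sum of terms $z^jF$, where $j\ge0$ and $F$ is a product of $K$-stars.
2. For each of the four types, $\Lambda_k=\{\gamma(S): S\text{ is a }K\text{-star}\}$.
3. Over the naturals, every finite sum of products of $K$-stars is the series of a stream of delay at most $k$.

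PROOF: (1) We show, from the leaves upward, that every name $V$ satisfies
$$V(z)=H_V+\sum_W z^{j(V,W)}F_{V,W}\,U_W(z).$$
Here $W$ ranges over the equations $W=U_W$ in the subtree of $V$ for which $U_W$ is a proper ancestor of $V$. The exponent $j(V,W)$ counts the initial-value equations on the path from $V$ to $W$. The factor $F_{V,W}$ is a product of stars, and $H_V$ is a sum of the stated form.

For an equality name this is immediate. Otherwise $V(z)=w(v)+zT(z)$ or $V(z)=c_fz^*+\sum T_i(z)$. Substitute the formulas for the children, and collect the terms with $U_W=V$ as $G_VV(z)$. Their exponents $j(V,W)$ lie between 1 and $K$. Hence, if $G_V\ne0$, solving for $V(z)$ multiplies the other terms by the $K$-star $G_V^*$. At the root only $H_V$ remains.

(2) One inclusion follows from (1) and $\gamma(z^*)=1$. For the other, we define a block of equations $F[B]$ for each product $F$ and each block $B$. Put $1[B]=B$ and $(SF)[B]=S[F[B]]$. For $S$ as in Definition 2, let $S[B]$ be a fresh name
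$$V=B\oplus F_1[\delta^{j_1}V]\oplus\dots\oplus F_s[\delta^{j_s}V],$$
bracketed in any way. Here $\delta^jV=\langle c\mid\langle c\mid\cdots\langle c\mid V\rangle\rangle\rangle$ is a chain of $j$ initial-value equations ending in a reference to $V$.

In $X=S[c]$ each path meets at most one such chain, so the delay is at most $k$. By induction, the elimination in (1) multiplies the contribution of $B$ to $F[B]$ by exactly $F$, and the stars $G_V^*$ are the substars of $S$. Thus $\gamma(X(z))\le\gamma(S)$. Equality holds because $X(z)\ge w(c)z^*S$ coefficientwise.

(3) Use $0$ in place of $c$ in the chains. Then $F[\langle1\mid0\rangle]$ has series $F$, and sums do not increase the delay. ∎

### 3.4 Values and Loads

Let $x>1$ and $t=x^K$. At $x$, the *value* of a star $S$ is the sum $S(1/x)$, which may be infinite. Its *load* is $L=\sum_i x^{K-j_i}F_i(1/x)$. The value equals $\varphi(L)$, where
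$$\varphi(L)=\frac{t}{t-L}\quad(L<t),\qquad\varphi(L)=\infty\quad(L\ge t).$$
A rational series with nonnegative coefficients diverges at its radius of convergence. Therefore
$$\gamma(S)<x\iff S\text{ has finite value at }x.\tag{1}$$

Every load is at least 1 and at least the value of each child. A star of height $h$ therefore has value at least $\varphi^h(1)$, and every value is at least $t/(t-1)$. If $S$ is finite at $x$, all its substars have load below $t$. Their numbers of summands and factors are then bounded in terms of $x$. In particular, *only finitely many stars of a given height are finite at $x$.*

The *link* over $S$ is $\ell(S)=(z^KS)^*$, and we also write $\ell(1)=(z^K)^*$. Taking a link applies $\varphi$ to the value. The iteration of $\varphi$ has two cases.

- If $t<4$, then $\varphi(v)\ge4v/t$, so $\varphi^n(1)=\infty$ for large $n$.
- If $t\ge4$, write $t=r+2+1/r$ with $r\ge1$. The finite fixed points of $\varphi$ are $g_-=1+1/r$ and $g_+=1+r$, and
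$$g_-+g_+=g_-g_+=t,\qquad g_+=rg_-.$$
Outside $[g_-,g_+]$ we have $\varphi(v)>v$. Thus $\varphi^n(1)$ increases strictly to $g_-$, and if $v>g_+$ then $\varphi^n(v)=\infty$ for large $n$.

The load of a link can be raised slightly in two ways. An extra factor $\ell(1)$ multiplies it by $t/(t-1)$, and lowering the exponent by one multiplies it by $x$. Put
$$\kappa=\min\{x,\ t/(t-1)\}.$$
The threshold is the point at which a step of ratio $\kappa$ first fits between $g_-$ and $g_+$.

**Definition 4** Let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$. For $k\le6$, let $\theta_k=\rho^{5/K}$. For $k\ge6$, let $\theta_k$ be the root greater than 1 of $x^k=(x+1)^2$. Both rules give $\theta_6=\rho$.

**Lemma 5** We have $\theta_k>4^{1/K}$. For $x\ge4^{1/K}$, the sign of $r-\kappa$ is that of $x-\theta_k$.

PROOF: Since $t/(t-1)=(r+1)^2/(r^2+r+1)$, the sign of $r-t/(t-1)$ is that of $r^3-r-1$. Now $t$ increases with $r$ and equals $\rho^5$ when $r=\rho$. So this is also the sign of $x-\rho^{5/K}$.

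The sign of $r-x$ is that of $t-(x+2+1/x)$, hence of $x^{k-2}-(1+1/x)^2$. The last expression increases with $x$. Let $\eta$ be its zero, taking $\eta=\infty$ when $k=2$. Then $r-\kappa$ has the sign of $x-\min(\rho^{5/K},\eta)$.

At $x=\rho^{5/K}$ we have $r-x=\rho-\rho^{5/K}$, which has the sign of $K-5$. So the minimum is $\theta_k$. Finally, $r=1<\kappa$ when $t=4$. ∎

## 4 The Approximation Algorithm

The input is a target rate $x>\theta_k$. The output is a sequence of stars, which Lemma 3 converts into descriptions. At each step we make the load as large as we can without passing $g_+$.

1. Initialize $S_0\leftarrow1$ and $v_0\leftarrow1$.

2. For $n\leftarrow1,2,\dots$:
   - Let $a$ be the largest integer with $\kappa^av_{n-1}\le g_+$.
   - If $\kappa=t/(t-1)$, output $S_n=(z^K\cdot\ell(1)^a\cdot S_{n-1})^*$. Otherwise output $S_n=(z^{K-a}S_{n-1})^*$.
   - Set $L_n\leftarrow\kappa^av_{n-1}$ and $v_n\leftarrow\varphi(L_n)$.

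By construction, $L_n$ and $v_n$ are the load and value of $S_n$ at $x$.

**Example:** For $k=2$ and $x=9/2$, we have $g_+=3$ and $\kappa=9/7$. The successive values of $a$ begin $4,0,1,0$.

## 5 Analysis

We first show that the algorithm approaches its target. We then show that limit points below $\theta_k$ are isolated from one another.

### 5.1 Above the Threshold

**Lemma 6** Each $S_n$ is a $K$-star with $\gamma(S_n)<x$, and
$$g_-<g_+/\kappa<L_n\le g_+.$$

PROOF: If $1\le v_{n-1}\le g_+$, then $a\ge0$ and $L_n\le g_+$, whence $1\le v_n\le g_+$. So $\gamma(S_n)<x$ by (1). If $\kappa=x$, then $x^a\le g_+<x^K$, so $K-a\ge1$. The maximality of $a$ gives $L_n>g_+/\kappa$, and $g_+/\kappa>g_-$ by Lemma 5. ∎

**Lemma 7** [CONVERGENCE] $\gamma(S_n)\to x$.

PROOF: Write $S_n=G_n^*$, so that $G_n(1/x)=L_n/t$. Let $d_n\ge1$ be the value of $zG_n'(z)/G_n(z)$ at $z=1/x$. For $1<x'<x$, Jensen's inequality gives
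$$G_n(1/x')\ge(x/x')^{d_n}G_n(1/x)\ge(x/x')^{d_n}/t.$$
If the $d_n$ are unbounded, some $S_n$ is therefore infinite at $x'$, and $\gamma(S_n)\ge x'$. Since $\gamma(S_n)$ is nondecreasing, it suffices to prove that they are unbounded.

The series $G_{n+1}$ is $z/(1-G_n)$ times a series with nonnegative coefficients. Hence
$$d_{n+1}\ge1+m_nd_n,\qquad\text{where } m_n=\frac{L_n}{t-L_n}.\tag{2}$$
The multiplier $m_n$ can be less than 1. To control products of multipliers, define
$$\psi(v)=t-v-\frac tv=\frac{(v-g_-)(g_+-v)}{v},\qquad\psi_n=\psi(L_n)\in[0,t).$$
Substitution shows that $\psi(v_n)=m_n\psi_n$. We claim that
$$\psi_{n+1}\le m_n\psi_n.\tag{3}$$
Indeed,
$$\psi(v_n)-\psi_{n+1}=(L_{n+1}-v_n)\Bigl(1-\frac{t}{v_nL_{n+1}}\Bigr).$$
This vanishes if step $n+1$ has $a=0$. If $a\ge1$, Lemma 6 gives
$$v_nL_{n+1}\ge\kappa v_n^2\ge\kappa\,\varphi(g_+/\kappa)^2=t\cdot\frac{r\kappa^3}{(\kappa+r(\kappa-1))^2}.$$
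The last fraction exceeds 1, because
$$r\kappa^3-(\kappa+r(\kappa-1))^2=(r-\kappa)\bigl(\kappa-r(\kappa-1)^2\bigr),$$
where $r>\kappa$ and $r(\kappa-1)^2<t/(t-1)^2<1<\kappa$. This proves (3). There are now two cases.

- Case: $\psi_n\to0$. By Lemma 6 the loads are bounded away from $g_-$, so $L_n\to g_+$ and $m_n\to r>1$. Then $d_n\to\infty$ by (2).
- Case: $\psi_n\not\to0$. By (3), no $\psi_n$ is zero. From (2) and (3) we get $d_{n+1}/\psi_{n+1}\ge1/t+d_n/\psi_n$. Thus $d_n\ge n\psi_n/t$, which is unbounded. ∎

### 5.2 Below the Threshold

**Lemma 8** [SPARSENESS] If $4^{1/K}<x<\theta_k$, then $\Lambda_k\cap[1,x)$ has only finitely many limit points.

PROOF: Here $\kappa>r$, so $\kappa g_-^2>t$ and $(1+\kappa)g_->t$. Fix a positive $g<g_-$ for which we still have
$$\kappa g^2>t,\qquad g+\kappa g>t.\tag{4}$$
Since $\kappa\le t/(t-1)$ and $g<2<t-1$, it follows that
$$\kappa g>g_+,\qquad g+1\ge\kappa g,\qquad 2g>g^2>t-1.\tag{5}$$
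Choose $N\ge1$ with $\varphi^N(1)\ge g$. Call a star *tall* if its height is at least $N$. Tall stars have value at least $g$.

Call a star a *break* if it has a tall child but is not the link over that child. In a break, the tall child comes with an exponent below $K$, or with another factor, or with another summand. In each case the load is at least $\kappa g>g_+$. A star containing a break at depth $i\ge0$ therefore has value at least $\varphi^{i+1}(\kappa g)\ge\kappa g$. Choose $D$ with $\varphi^D(\kappa g)=\infty$. In a star that is finite at $x$, every break has depth less than $D$.

Let $S$ be finite at $x$. Discarding finitely many stars, we may assume that $S$ is tall. We claim that
$$\gamma(S)=\gamma(\mathcal E[\ell^n(B)])\quad\text{for some }n\ge0,\tag{6}$$
where $\mathcal E$ is an expression with one hole, $B$ is a star, and the pair $(\mathcal E,B)$ comes from a finite set that does not depend on $S$.

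*Case: no substar has two tall children.* The tall substars form a path from $S$ to a star $B$ of height $N$. Apart from $B$, those at depth at least $D$ are links. Thus $S=\mathcal E[\ell^n(B)]$, where the hole has depth at most $D$ and all substars branching off the path to the hole have height below $N$. By Section 3.4, there are finitely many possibilities for $\mathcal E$ and $B$.

*Case: some substar has two tall children.* Its load is at least $\min(g^2,2g)>t-1$, so its value exceeds $t$. It cannot be a child of a finite star, so it is $S$ itself.

Suppose that $S$ also had a lowered exponent, a further factor or a further summand, or that one of the two children contained a break. If the two children share a summand, the load would be at least $\min(\kappa g^2,g^2+1)>t$. If they do not, it would be at least $g+\kappa g>t$. Both are impossible. Hence $S$ is
$$(z^K\ell^m(B)\,\ell^n(B'))^*\quad\text{or}\quad(z^K\ell^m(B)+z^K\ell^n(B'))^*,$$
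where $B$ and $B'$ have height $N$.

For every $t>1$ and all $u,v\in[1,\infty]$,
$$\varphi(u)v<t\iff u+v<t\iff u\varphi(v)<t.$$
By (1), the three stars
$$(z^K\ell(T)\,T')^*,\qquad(z^KT+z^KT')^*,\qquad(z^KT\,\ell(T'))^*$$
therefore have the same growth rate. So we may move all the links to one side, reaching a star $(z^KB\,\ell^{n'}(B'))^*$. This proves (6).

It remains to show that each sequence $\gamma(\mathcal E[\ell^n(B)])$ has at most one limit point. At any fixed $x'>1$, the values of $\ell^n(B)$ are the iterates of a nondecreasing map, so they are monotone in $n$. The values of $\mathcal E[\ell^n(B)]$ are then monotone too. By (1), the inequality $\gamma(\mathcal E[\ell^n(B)])<x'$ is eventually true or eventually false. As $x'$ is arbitrary, the sequence converges in $[1,\infty]$. ∎

**Lemma 9** The least limit point of $\Lambda_k$ is $4^{1/K}$. Every nonempty interval $(x_1,\theta_k)$ contains a limit point.

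PROOF: If $t<4$, the stars finite at $x$ have bounded height, so there are finitely many. The stars $\ell^n(1)$ are all finite when $t=4$, but for any fixed $t<4$ they are eventually infinite. Their growth rates thus approach $4^{1/K}$ from below.

For the second statement we may assume $x_1>4^{1/K}$. If $k\le6$, let $J(S)=(z^K\ell(1)S)^*$ and $\kappa_0=t/(t-1)$. If $k>6$, let $J(S)=(z^{K-1}S)^*$ and $\kappa_0=x$. The load of $J(\ell^n(1))$ is $\kappa_0\varphi^n(1)$.

At $x_1$ we have $\kappa_0\ge\kappa>r$, so we can fix $n$ for which this load exceeds $g_+$. At $\theta_k$ we have $\kappa_0=r$, so the load is below $g_+$. By continuity there is a least $\alpha\in(x_1,\theta_k)$ at which it equals $g_+$.

The stars $\ell^m(J(\ell^n(1)))$ all have value $g_+$ at $\alpha$. At any fixed point of $[x_1,\alpha)$ they are infinite for large $m$. So their growth rates are less than $\alpha$ and converge to it. ∎

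### 5.3 The Set of Growth Rates

**Theorem 10** [LIMIT POINTS] Let $k\ge2$. Over each of the four types, the limit points of $\Lambda_k$ are the terms of an infinite sequence
$$4^{1/(k-1)}=\alpha_1<\alpha_2<\cdots,\qquad\alpha_n\to\theta_k,$$
together with all the points of $[\theta_k,\infty)$.

PROOF: By Lemmas 3, 6 and 7, every $x>\theta_k$ is a limit point, and hence so is $\theta_k$. By Lemma 8, only finitely many limit points lie below any $x<\theta_k$. Lemma 9 identifies the least one and shows that they approach $\theta_k$. ∎

**Example:** Take $k=2$ and $x=3$, and let $A=z^*$. Building up by height, we find that exactly six stars have load below 3:
$$A,\quad(zA)^*,\quad(2z)^*,\quad(z(zA)^*)^*,\quad(zA^2)^*,\quad(z+zA)^*.$$
Their values are $3/2,2,3,3,4,6$, so only the first two can be children of a finite star. The first has growth rate 1, the next two have rate 2, and the last three have rate $(3+\sqrt5)/2$. This verifies the first observation of Section 1.

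## 6 Sampling and Delay

In this section we turn from approximating a rate to attaining it. The *$(p,h)$-sample* of $X$ is the stream $\langle x_h,x_{h+p},x_{h+2p},\dots\rangle$.

### 6.1 Motivation

No fixed delay attains all the growth rates in an interval. To see this, let $q$ be prime and $\lambda=q^{1/p}=\gamma((qz^p)^*)$. Suppose a $K$-star $G^*$ has rate $\lambda$. Then $G(1/\lambda)\le1$. Also $1/\lambda$ is a pole of $G^*$, and so is its conjugate $e^{2\pi i/p}/\lambda$. Thus $G(e^{2\pi i/p}/\lambda)=1$, which forces $p$ to divide every exponent of $G$. Hence $K\ge p$. By Bertrand's postulate, the numbers $q^{1/p}$ with $p>K$ are dense in $[1,\infty)$.

Sampling removes this obstruction, but over pairs another one survives. Let $a_1$ and $b_1$ be distinct atoms, and put
$$a_{n+1}=[a_n,b_n],\qquad b_{n+1}=[b_n,a_n].$$
The stream $\langle a_1,a_2,\dots\rangle$ has a description of delay 3. Suppose one of its $(p,h)$-samples had a description of delay at most 2. Every name in it would denote a $(p,i)$-sample of the $a$'s or the $b$'s. An initial-value step keeps the letter and adds $p$ to $i$. A **cons** step subtracts 1 from $i$ and offers both letters. Walk down from the root, always choosing the letter opposite to the one held $p$ **cons** steps earlier. The walk ends at an equality that spans exactly one initial-value step, hence exactly $p$ **cons** steps. Its two sides have different letters, a contradiction.

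Over the naturals, we shall show that no obstruction survives sampling.

### 6.2 Numerators

Let $\mathcal P$ be the set of finite sums of products of 1-stars, including 0. By Lemma 3, its members are series of streams of naturals with delay at most 2. It is closed under sums, products, and $G\mapsto(zG)^*$. It is also closed under the tail operation $\partial G=(G-G(0))/z$, since
$$\partial(zG)^*=G\cdot(zG)^*,\qquad\partial(FG)=(\partial F)G+F(0)\,\partial G.$$

**Definition 11** Put $y=-z$. For $Q\in\mathbb Z[y]$ with constant term 1, let
$$C(Q)=\{R\in\mathbb Z[y]: R/Q\in\mathcal P\}.$$
A polynomial is *basic* if it is $1+Ay$ or
$$W_{A,s}=(1+Ay)^s+y(1+y)^s,$$
where $A$ and $s$ are positive integers.

The set $C(Q)$ contains $0$ and $Q$ and is closed under addition. Also $C(Q)\,C(Q')\subseteq C(QQ')$.

**Lemma 12** If $R\in C(Q)$, then $C(Q)\subseteq C(Q+yR)$. Consequently $C(1+Ay)$ contains $1+by$ for all integers $0\le b\le A$, and $C(W_{A,s})$ contains every product of $s$ such polynomials.

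PROOF: The first statement follows from $T/(Q+yR)=(T/Q)(zR/Q)^*$. With $Q=1$ it gives $1\in C(1+by)$. Hence $A-b\in C(1+by)$, and so $C(1+by)\subseteq C(1+Ay)$. Finally $(1+y)^s\in C((1+Ay)^s)$, so $C((1+Ay)^s)\subseteq C(W_{A,s})$. ∎

**Lemma 13** [REPRESENTATION] Let $Q=\sum_{i=0}^nq_iy^i$ be a product of basic polynomials, of degree $n$. Put $\Gamma=2\cdot4^n$ and $M=1+\ln\max_iq_i$. If $R=\sum_{i=0}^nr_iy^i\in\mathbb Z[y]$ satisfies
$$\frac{r_i}{q_i}\ge\Gamma\sum_{j=i+1}^n\Bigl(\frac{r_j}{q_j}+M\Bigr)\qquad(0\le i\le n),\tag{7}$$
then $R\in C(Q)$.

PROOF: Given $i\le n$ and an integer $m\ge1$, we first find $T\in C(Q)$ of degree $i$ such that $0\le T\le Q$ coefficientwise and the leading coefficient of $T$ lies between $\min(m,q_i)/\Gamma$ and $m$.

The coefficient $q_i$ is a sum of at most $2^n$ products. Each product takes the coefficient of some $y^{i_j}$ from the $j$th basic factor. Choose the largest product. Keep the $j$th factor if it is $W_{A,s}$ and $i_j=s+1$. Otherwise replace it by a product of $i_j$ polynomials $1+by$, with $1\le b\le A$. By Lemma 12 the result $T$ lies in $C(Q)$. It has degree $i$, and $0\le T\le Q$.

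When every $b$ is 1, $T$ is monic. The coefficient of $y^{i_j}$ in a basic factor of degree $n_j$ is at most $2^{n_j}A^{i_j}$. So when every $b$ is maximal, the leading coefficient of $T$ is at least $4^{-n}q_i$. Pass between these extremes by raising one $b$ by one at a time. Each step at most doubles the leading coefficient, so the last $T$ whose leading coefficient is at most $m$ is as required.

Now treat $i=n,\dots,0$ in turn. While the current coefficient $m$ of $y^i$ in $R$ is positive, subtract such a $T$. If $m\ge q_i$, this lowers $m$ by at least $q_i/\Gamma$. Otherwise it multiplies $m$ by at most $1-1/\Gamma$. Degree $i$ therefore uses at most $\Gamma(r_i/q_i+M)$ subtractions. Each of them lowers the coefficient of $y^h$, for $h<i$, by at most $q_h$. By (7), every coefficient is still nonnegative when its turn comes. The process ends at 0, so $R$ is a sum of members of $C(Q)$. ∎

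### 6.3 Recurrences with a Dominant Root

**Lemma 14** Let $(u_m)$ be an integer sequence that eventually satisfies a linear recurrence with a monic integer characteristic polynomial. Let the roots, with multiplicity, be $\lambda,\mu_1,\dots,\mu_d$. Suppose that $\lambda>|\mu_j|>0$ for all $j$, that $\lambda>0$, and that $u_m/\lambda^m\to\omega>0$. Call $p$ *aligned* if $|\arg\mu_j^p|\le\pi/(3d)$ for all $j$. Then for every sufficiently large aligned $p$,
$$\sum_{m\ge0}u_{h+pm}z^m\in\mathcal P\quad\text{for all sufficiently large }h.$$

PROOF: If $d=0$, the series is $u_h(\lambda^pz)^*$. Let $d\ge1$. Then $\lambda>1$, since the product of the roots is a nonzero integer. Put
$$P_0=\prod_j(1+\mu_j^py),\qquad P=(1+\lambda^py)P_0\in\mathbb Z[y].$$
We shall construct a multiplier $E$ and a product $Q$ of basic polynomials that is slightly larger than $P_0E$, and then apply Lemma 13 twice.

Say that a family of real polynomials indexed by $p$ has *slopes* $\beta_1\ge\dots\ge\beta_n$ if its members have degree $n$ and the coefficient of $y^i$ is positive and $\Theta((\beta_1\cdots\beta_i)^p)$. Multiplying two families merges their lists of slopes. For aligned $p$, any product of distinct terms of $\mu_1^p,\dots,\mu_d^p$ has real part at least half its modulus. Hence $P_0$ has slopes $|\mu_1|,\dots,|\mu_d|$, in some order.

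Choose $\nu$ with $\max(1,|\mu_1|,\dots,|\mu_d|)<\nu<\lambda$, and choose $s\ge1$ with $|\mu_j|^{-1/s}<\nu$ for all $j$. Let $n=d+sd'$, where $d'$ counts the $j$ with $|\mu_j|<1$. Choose $\sigma>1$ such that $\sigma^n\nu<\lambda$, and such that $\sigma^{s+1}|\mu_j|<1$ whenever $|\mu_j|<1$. Define factors as follows.

- If $|\mu_j|\ge1$, let $Q_j=1+\lceil(\sigma|\mu_j|)^p\rceil y$ and $E_j=1$.
- If $|\mu_j|<1$, let $b_j=(\sigma|\mu_j|)^{-1/s}$, so that $\sigma<b_j<\nu$. Let $Q_j=W_{A,s}$ with $A=\lceil b_j^p\rceil$, and let $E_j=(1+\lceil(b_j/\sigma)^p\rceil y)^s$. The slopes of $Q_j$ are $b_j$, repeated $s$ times, and $b_j^{-s}=\sigma|\mu_j|$.

Put $Q=\prod Q_j=\sum q_iy^i$ and $E=\prod E_j$, and write $P_0E=\sum e_iy^i$. Both $Q$ and $P_0E$ have degree $n$. The slopes of $P_0E$ are less than $\nu$, and the slopes of $Q$ are $\sigma$ times those of $P_0E$. Therefore
$$e_i/q_i=\Theta(\sigma^{-ip}),\qquad q_{i+1}/q_i=O((\sigma\nu)^p).\tag{8}$$

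The integer polynomial $R=(PE-Q)/y$ has coefficients
$$r_i=\lambda^pe_i+e_{i+1}-q_{i+1},$$
where $e_{n+1}=q_{n+1}=0$. For $i<n$ we have $\sigma\nu<\lambda\sigma^{-i}$. So (8) gives $r_i/q_i=\Theta((\lambda\sigma^{-i})^p)$ for all $i\le n$. The bases $\lambda\sigma^{-i}$ decrease strictly and exceed 1, while $M=O(p)$. Thus (7) holds for large $p$, and Lemmas 13 and 12 give
$$C(Q)\subseteq C(Q+yR)=C(PE).$$
By (8), for large $p$ we also have
$$e_i/q_i>\Gamma\sum_{j>i}e_j/q_j\qquad(0\le i\le n).\tag{9}$$

Fix such a $p$. For large $h$, the sequence $(u_{h+pm})_m$ satisfies the recurrence with roots $\lambda^p,\mu_1^p,\dots,\mu_d^p$. Its series is therefore $N_h/P$, where $N_h\in\mathbb Z[y]$ has degree at most $d$. As $h\to\infty$, we have $u_{h+pm}/(\omega\lambda^h)\to\lambda^{pm}$ for each $m$. It follows that
$$N_hE/(\omega\lambda^h)\to P_0E$$
coefficientwise. Since (9) is strict and $\lambda^h\to\infty$, the polynomial $N_hE$ satisfies (7) for large $h$. Hence $N_hE\in C(Q)\subseteq C(PE)$, which says that $N_h/P\in\mathcal P$. ∎

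### 6.4 Collapse of the Delay

**Theorem 15** [COLLAPSE] Let $X$ be an elementary stream over the naturals under addition. There are infinitely many $p$ such that, for all sufficiently large $h$, the $(p,h)$-sample of $X$ has delay at most 2.

PROOF: By Lemma 3, $X(z)$ is a finite sum of terms $z^jF$, with $F$ a product of stars. Let $S=G^*$ be one of these stars, and let $e$ be the greatest common divisor of the exponents in the series $G$. Write $G(z)=H(z^e)$ and $U=H^*$.

The rational series $H$ increases from 0 to $\infty$ on the nonnegative part of its interval of convergence. So $H(z_0)=1$ at an interior point $z_0>0$, and $H'(z_0)>0$. The exponents of $H$ have greatest common divisor 1, so $H(z)\ne1$ elsewhere in the disc $|z|\le z_0$. Thus $z_0$ is a simple pole of $U$ and its only pole in that disc.

By Fatou's lemma [1], a rational series with integer coefficients is a quotient of coprime integer polynomials whose denominator has constant term 1. The coefficients of $U$ therefore satisfy the hypotheses of Lemma 14, with $\lambda=1/z_0$.

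By Dirichlet's theorem on simultaneous approximation, there are infinitely many $p$ such that $p/e$ is an aligned integer for each of our finitely many stars. For any large such $p$, Lemma 14 expresses each $S=U(z^e)$ as a finite sum of terms $z^hG_h(z^p)$ with $G_h\in\mathcal P$. (The finitely many early coefficients are supplied by constant $G_h$.) Sums of this form are closed under addition, multiplication, and multiplication by $z$. Hence
$$X(z)=\sum_iz^{h_i}G_i(z^p),\qquad G_i\in\mathcal P.$$
For $h>\max h_i$, the series of the $(p,h)$-sample is the sum of $\partial^{(h-1-h_i)/p}G_i$ over those $i$ with $h_i\equiv h-1\pmod p$. This lies in $\mathcal P$, and Lemma 3 completes the proof. ∎

**Corollary 16** For $\lambda\ge1$, over any of the four types, the following are equivalent:

1. $\lambda$ is the growth rate of an elementary stream.
2. Some positive integer power of $\lambda$ lies in $\Lambda_2$.
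3. Some positive integer power of $\lambda$ is a Perron number.

PROOF: Assume (1). By Lemma 3, some stream of naturals has rate $\lambda$. Take $p$ from Theorem 15. Among the samples for $p$ consecutive large values of $h$, one has rate $\lambda^p$. This gives (2).

For any star $S$, the proof of Theorem 15 shows that $\gamma(S)^e=1/z_0$ is a Perron number. So (2) implies (3).

Finally, let $\lambda^p$ be a Perron number. By Lind's theorem it is the spectral radius of a primitive nonnegative integer matrix $(m_{ij})$. Unfold the equations $V_i=\langle1\mid\sum_jm_{ij}V_j\rangle$ from $V_1$, ending each branch with an equality as soon as a name repeats. This is an elementary description of rate $\lambda^p$, so some star has that rate. Replacing $z$ by $z^p$ gives a star of rate $\lambda$, for a larger $K$, and (1) follows. ∎

## 7 Summary

The delay of a stream restricts its growth in the same way over pairs, strings, lists, and the naturals under addition. The possible rates are discrete below $4^{1/(k-1)}$, have isolated limit points up to $\theta_k$, and are dense from there on. Through delay 6 the threshold is set by the cost of one extra loop. From delay 6 onward it is set by the cost of shortening a loop by one step.

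No fixed delay attains every rate in an interval, yet delay 2 attains a power of every rate. Over the naturals the streams themselves fall to delay 2 under sampling, while over pairs they need not.

We have not characterized the individual members of $\Lambda_k$ above $\theta_k$, and we have not treated the naturals with multiplication.

## References

[1] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications.* Cambridge University Press, 2011.

[2] A. J. Hoffman. On limit points of spectral radii of non-negative symmetric integral matrices. In *Graph Theory and Applications*, Lecture Notes in Mathematics 303, pages 165–172. Springer, 1972.

[3] A. J. Hoffman and J. H. Smith. On the spectral radii of topologically equivalent graphs. In *Recent Advances in Graph Theory*, pages 273–281. Academia, Prague, 1975.

[4] Z. Jiang and A. Polyanskii. Forbidden induced subgraphs for graphs and signed graphs with eigenvalues bounded from below. arXiv:2111.10366, 2021.

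[5] P. Laird and R. Saul. The extrapolation of elementary sequences. Technical Report FIA-92-31, NASA Ames Research Center, 1992.

[6] P. Laird, R. Saul, and P. Dunning. A model of sequence extrapolation. In *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, pages 84–93, 1993.

[7] D. Lind. The entropies of topological Markov shifts and a related class of algebraic integers. *Ergodic Theory and Dynamical Systems*, 4:283–300, 1984.

[8] J. B. Shearer. On the distribution of the maximum eigenvalue of graphs. *Linear Algebra and its Applications*, 114/115:17–20, 1989.

[9] M. Soittola. Positive rational sequences. *Theoretical Computer Science*, 2:317–322, 1976.
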